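# Refuting unobservable resets in timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner of timed automata does not see clock resets and has to guess them. For reset-free event-recording automata (RERAs), Henry, Jéron and Markey discard the guesses that the observations make *invalid*. We ask whether every wrong guess can be exposed in this way, and how many observations this takes.

We prove that invalidity is complete: doubly exponentially many observations expose any wrong guess. This many can be necessary. For a RERA with three letters, 14 locations and maximal constant $K$, a wrong reset on the second event survives every set of fewer than $2^{K-2}$ observations. Deciding whether a guess is wrong is EXPTIME-complete, and so is deciding whether a deterministic timed language is recognized by a RERA.

This cost comes from tying clocks to letters. For general deterministic timed automata, with any number of clocks, *two* observations expose every wrong guess, and the decision problem is PSPACE-complete.

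## 1 Introduction

In active learning [Ang87], a model of an unknown language is built from the answers of a teacher. For timed automata [AD94], these answers do not say which clocks were reset. Event-recording automata avoid the problem, since each letter resets its own clock [GJP06]. Algorithms for other classes must guess the resets or reconstruct them [ACZZZ20, XAZ22, Wag23, TZA24].

Henry, Jéron and Markey [HJM20] introduced RERAs, where each letter *may* reset its own clock, as a step towards general deterministic timed automata (DTAs). Their learner keeps all sequences of resets and prunes those that become invalid. They prove that this is sound: no model of the target language performs an invalid sequence.

We study the converse. Call a sequence of resets *wrong* if no model of the target performs it. Do some observations make it invalid, and if so, how many are needed? The first answer is yes. The second depends on the class of models, and the restricted class is the harder one. In the table, the target belongs to the class being learned, $K$ is the maximal constant, and $N$ is a number of regions, polynomial in $K$ for a fixed number of clocks.

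| | RERAs | General DTAs |
|---|---|---|
| Observations needed to expose a wrong guess, in the worst case | between $2^{K-2}$ and $2^{N+1}$ | $2$ |
| Deciding whether a guess is wrong, given the target | EXPTIME-complete | PSPACE-complete |

All lower bounds hold with three clocks. We also show that recognizing the languages of RERAs among those of DTAs is EXPTIME-complete, with or without a bound on constants. Finally, validity for a given finite set of observations is NP-complete, already for one letter.

Apart from [HJM20], the closest work on correct resets is by Doveri, Ganty and Srivathsan [DGS26]. They define one canonical reset function for each one-clock language. We characterize all correct reset sequences, for any number of clocks, and bound the evidence needed against the others.

Games in which one player chooses resets are used for diagnosis [BCD05] and determinization [BSJK11]. Their positions are sets of regions, so they have doubly exponential size. In our setting one region per position is enough. Clemente, Lasota and Piórkowski [CLP20] decide separability by DTAs with a given number of clocks. We borrow their idea of replacing the bound on constants by a liveness condition. To our knowledge, neither the number of observations behind an invalidity nor the complexity of recognizing RERA languages has been studied.

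Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Timed automata

A *timed word* over a finite alphabet $\Sigma$ is a sequence $w=(d_1,a_1)\cdots(d_n,a_n)$ with delays $d_i\in\mathbb R_{\ge0}$. Its *dates* are $t_0=0$ and $t_i=t_{i-1}+d_i$. Translating all dates, including $t_0$, describes the same word. We write $w^{-1}L=\{z\mid wz\in L\}$.

A timed automaton has finitely many locations and clocks. Each transition carries a letter, a guard and a set of clocks to reset. Guards are conjunctions of constraints $x\sim k$, where $k\in\mathbb N$ is written in binary. All our automata are deterministic and complete, and omitted transitions lead to a rejecting sink. A *RERA* has clocks $\{x_a\mid a\in\Sigma\}$, and each $a$-transition resets either $\{x_a\}$ or $\emptyset$.

The learner fixes a set $X$ of clocks, a constant $K$, and one of two *settings*:

- in the *RERA setting*, $X=\{x_a\mid a\in\Sigma\}$, and the resets allowed for $a$ are $\emptyset$ and $\{x_a\}$;
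- in the *general setting*, all subsets of $X$ are allowed.

A *model* is a DTA with clocks $X$, constants at most $K$, and allowed resets. Its number of locations is not bounded.

Two nonnegative reals are *$K$-equivalent* if they compare in the same way with each of $0,\dots,K$. Applying this to every clock partitions the valuations into *$K$-classes*. We replace a clock value by $\infty$ as soon as it exceeds the maximal constant for that clock.

Following [BL12, CLP22], we describe regions by deformations of time. A *distortion* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(t+1)=\pi(t)+1$, extended by $\pi(\infty)=\infty$. Two valuations $v,v'$ lie in the same *region* of [AD94] exactly when $v'=\pi\circ v$ for a distortion fixing $0$. To distort a word is to apply a distortion to all its dates.

### 2.2 Hypotheses and invalidity

Consider a sequence $h=(g_1,a_1,r_1)\cdots(g_n,a_n,r_n)$ of $K$-classes, letters and allowed resets. A word *satisfies* $h$, written $w\models h$, if its letters are $a_1\cdots a_n$ and, under the resets $r_i$, its $j$-th event occurs at a valuation in $g_j$ for each $j$. If some word satisfies $h$, we call $h$ a *hypothesis*. Hypotheses correspond to the $K$-closed words with resets of [HJM20]. A pair $(g,a)$ is *enabled* after $h$ if $h(g,a,r)$ is a hypothesis; this does not depend on $r$.

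**Lemma 1.**

(a) *Distorting a word preserves the hypotheses it satisfies, the transitions it takes in any DTA, and the joint region of all clocks at each position. At any one position, every valuation of that region can be obtained in this way.*

(b) *Words satisfying the same hypothesis reach the same region over $X$, both before and after the reset of their last event.*

A model *follows* $h$ if it performs the resets $r_1,\dots,r_n$ on the words satisfying $h$. It then takes the same transitions on all these words. We call $h$ *realizable* for a language $L$ if some model recognizing $L$ follows $h$, and *wrong* otherwise.

An *observation* is a timed word labelled positive or negative. It is an observation of $L$ if the label gives its membership in $L$.

**Definition 1** (after [HJM20]). Let $O$ be a finite set of observations. The *invalid* hypotheses form the least set closed under the following rules.

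1. If a positive and a negative word of $O$ satisfy $h$, then $h$ is invalid.
2. If a prefix of $h$ is invalid, then so is $h$.
3. If $(g,a)$ is enabled after $h$, and $h(g,a,r)$ is invalid for every allowed $r$, then $h$ is invalid.

The other hypotheses are *valid*. A hypothesis is *refuted* if it is obtained by rules 1 and 3 alone.

The simplest refutations consist of two words that no further reset can tell apart. Let $I(h)$ be the set of positions where the clocks are last reset in $h$, using position $0$ for a clock that is never reset.

**Definition 2.** Two words with the same letters, and with dates $(t_i)$ and $(t'_i)$, are *$h$-twins* if:

- their prefixes of length $|h|$ satisfy $h$;
- $t_j-t_i$ and $t'_j-t'_i$ are $K$-equivalent for all $j>|h|$ and all $i<j$ such that $i\in I(h)$ or $i>|h|$.

*Example 1.* Let $L$ consist of the words $(d,a)(1-d,a)$ with $0<d<1$, and let $h=(0<x_a<1,\,a,\,\{x_a\})$. The words $(0.5,a)(0.5,a)\in L$ and $(0.4,a)(0.5,a)\notin L$ are $h$-twins.

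**Lemma 2.**

(a) *A hypothesis is invalid if and only if one of its prefixes is refuted.*

(b) *A hypothesis is valid for $O$ if and only if some model agreeing with $O$ follows it.*

(c) *Two $h$-twins with opposite labels refute $h$.*

The "if" part of (b) is the soundness result of [HJM20]. Part (b) does not give completeness with respect to a language, since the models it provides grow with $O$.

## 3 Deciding which resets are wrong

Fix a DTA $\mathcal A$ with clocks $Y$, maximal constant $M$ and language $L$. It need not be a model, and we take $Y$ disjoint from $X$.

A word $w\models h$ leads to a triple $(\ell,u,v)$. Here $(\ell,u)$ is the configuration of $\mathcal A$, and $v$ is the valuation of $X$ under the resets of $h$. Let $S(h)$ be the set of these triples. Let $N$ be the number of regions of triples, where a region also fixes the location. With $m=|X|+|Y|$ and $C=\max(K,M)$, there are at most $m!\,2^m(2C+2)^m$ regions per location [AD94].

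Each $S(h)$ is a union of regions, which only gives a doubly exponential bound on the number of these sets. We therefore keep only their effect on the language.

**Definition 3.** The *summary* of a set $S$ of triples is
$$\mathrm{Sum}(S)=\{(v,L(\ell,u))\mid(\ell,u,v)\in S\},$$
where $L(\ell,u)$ is the language accepted from $(\ell,u)$. We write $\mathrm{Sum}(h)$ for $\mathrm{Sum}(S(h))$. A summary is *functional* if it pairs each valuation with at most one language.

**Proposition 1.**

(a) *$\mathrm{Sum}(h)$ determines the pairs $(g,a)$ enabled after $h$ and the summaries of all $h(g,a,r)$.*

(b) *If $\mathrm{Sum}(h)$ is not functional, then there are two $h$-twins of which exactly one is in $L$.*

(c) *If $\mathrm{Sum}(h)$ is functional, then it equals $\mathrm{Sum}(R)$ for every region $R\subseteq S(h)$. In particular, either all or none of the words satisfying $h$ are in $L$.*

Thus at most $N$ functional summaries of hypotheses exist. They are the positions of the *summary game*. In each round, Spoiler picks an enabled pair $(g,a)$, Learner picks an allowed reset, and the summary is updated. Learner loses if the summary ceases to be functional. Solving this game gives completeness.

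**Theorem 1.** *In both settings, the following hold.*

1. *A realizable hypothesis $h$ is followed by a model of $L$ with at most $|h|+N+1$ locations.*
2. *A wrong hypothesis is invalid for some finite set of observations of $L$. In the RERA setting, $2^{N+1}$ observations suffice.*
3. *Given $\mathcal A$, $X$, $K$ and $h$, realizability is decidable in exponential time.*

For the empty hypothesis, this decides whether $L$ is recognized by a RERA with constants at most $K$. A variant of the game removes the need to know $K$.

**Proposition 2.** *Whether the language of a given DTA is recognized by some RERA is decidable in exponential time.*

## 4 Encoding games in resets

We now prove lower bounds in the RERA setting with $\Sigma=\{a,b,c\}$. The *phase* of a date is its fractional part. A clock *holds* the phase of its last reset, or phase $0$ if it has never been reset.

Our language forces a model to hold two phases, $0$ and $\theta$. Near the end, an event $a$ or $b$ introduces a third phase, which must be held too. A model is ready for both letters exactly when $x_a$ and $x_b$ hold the same phase.

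The wrong hypothesis gives these two clocks different phases. The spare clock $x_c$ can duplicate either phase, and this choice serves as a move in a game. The word then announces which move was made. A false announcement lets the model repair its initial mistake, and a true one does not.

### 4.1 The construction

A *binary countdown game* $G$ consists of a finite set $Q$ of states, an initial state $s_0$, a set $F\subseteq Q$, an integer $n\ge1$, and a partial map $\Delta\colon Q\times\{1,\dots,n\}\to Q^2$. Numbers are written in binary.

Plays start in $(s_0,0)$. From $(s,T)$, Spoiler picks $d\le n-T$ such that $\Delta(s,d)=(s^0,s^1)$ is defined. Learner picks a bit $\beta$, and the play moves to $(s^\beta,T+d)$. Spoiler wins if and only if the play reaches $F\times\{n\}$. Deciding the winner is EXPTIME-hard, by a simple normalization of the countdown games of [JLS08].

The language $L_G$ describes the plays won by Spoiler. Write $e@t$ for the letter $e$ at date $t$. For any $0<\theta<\tau<1$, such a play is described by the following events.

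- The *prologue* is $c@\theta,\ b@\theta$.
- A round that brings the total to $T$ is $a@T,\ c@T,\ c@(T+\theta)$, followed by an *announcement*. The announcement is $b@(T+1)$ for bit $0$, and $a@(T+\theta)$ for bit $1$.
- The *epilogue* is $e@(n+1+\tau),\ c@(n+2),\ c@(n+2+\theta),\ c@(n+2+\tau)$, with $e\in\{a,b\}$.

This language is recognized by a RERA $\mathcal A_G$ of polynomial size, with constants at most $K=n+2$. Its transitions are listed below, where each bullet is a fresh location. From the initial location $\iota$, it has
$$\iota\xrightarrow{c,\ 0<x_c<1,\ \{x_c\}}\bullet\xrightarrow{b,\ x_c=0,\ \emptyset}s_0 .$$
For each $\Delta(s,d)=(s^0,s^1)$, it has
$$s\xrightarrow{a,\ x_a=d,\ \{x_a\}}\bullet\xrightarrow{c,\ x_a=0,\ \emptyset}\bullet\xrightarrow{c,\ x_c=d,\ \{x_c\}}p_{s,d},$$
$$p_{s,d}\xrightarrow{b,\ x_a=1,\ \emptyset}s^0,\qquad p_{s,d}\xrightarrow{a,\ x_c=0,\ \emptyset}s^1 .$$
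For each $s\in F$ and $e\in\{a,b\}$, it has
$$s\xrightarrow{e,\ \gamma,\ \{x_e\}}\bullet\xrightarrow{c,\ \gamma_e,\ \emptyset}\bullet\xrightarrow{c,\ x_c=2,\ \emptyset}\bullet\xrightarrow{c,\ x_e=1,\ \emptyset}\mathit{acc}.$$
The only accepting location is $\mathit{acc}$. The guards are $\gamma_a=(x_b=n+2)$, $\gamma_b=(x_a=2)$ and
$$\gamma=(1<x_a<2)\wedge(n+1<x_b<n+2)\wedge(x_c>1).$$
In location $s$ with total $T$, the clocks $x_a,x_b,x_c$ measure time from the dates $T$, $0$ and $T+\theta$. Hence $\gamma$ expresses $T=n$ and $\theta<\tau<1$, as required.

Our hypothesis is
$$h_0=(g_1,c,\{x_c\})\,(g_2,b,\{x_b\}),$$
where $g_1$ puts all clocks in $(0,1)$, and $g_2$ puts $x_a,x_b$ in $(0,1)$ and $x_c$ at $0$. It differs from the behaviour of $\mathcal A_G$ on the prologue by one reset.

**Proposition 3.** *If Spoiler wins $G$, then no RERA recognizing $L_G$, whatever its constants, resets $x_b$ on the prologue with $\theta=1/3$.*

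**Proposition 4.** *For every strategy $\sigma$ of Learner in $G$, there is a model $\mathcal B_\sigma$ that follows $h_0$ and accepts exactly those words of $L_G$ whose play deviates from $\sigma$.*

### 4.2 Consequences

By these propositions, $h_0$ is wrong exactly when Spoiler wins. Moreover, observations that make it invalid must contain a play against *every* strategy of Learner.

**Theorem 2.** *For every $K\ge3$, there is a RERA with three letters, 14 locations and maximal constant $K$ whose language has the following property. The hypothesis $h_0$ is wrong, but it is valid for every set of observations with fewer than $2^{K-2}$ positive words.*

For these automata $N=O(K^6)$, so the bound of Theorem 1 is optimal up to a polynomial in the exponent. By Lemma 2(b), a better pruning rule would not help: below this number of observations, some RERA following $h_0$ explains them all.

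**Theorem 3.** *The following problems are EXPTIME-complete, even for three letters and three clocks.*

1. *Given a RERA, a constant $K$ and a hypothesis in the RERA setting, is the hypothesis realizable?*
2. *Given a DTA and $K$, is its language recognized by a RERA with constants at most $K$?*
3. *Given a DTA, is its language recognized by a RERA?*

## 5 Lifting the restriction on resets

We turn to the general setting and assume $|Y|\le|X|$. This holds in particular when the target is itself a model. Rule 3 now has $2^{|X|}$ premises instead of two. Nevertheless, one pair of words can serve for all of them.

Call $h$ *safe* if any two $h$-twins agree on membership in $L$. Intuitively, $h$ would be harmless if every later event could start a fresh clock. We show that the clocks in $X$ are then already enough.

Let $(g,a)$ be enabled after $h$, and let $w$ be any word satisfying $h(g,a,\emptyset)$. Let $v$ be the valuation of $X$ at its last event, and let $u$ be the valuation of $\mathcal A$ after reading it. The *greedy reset* is given by the first applicable case, with ties broken in a fixed order.

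- **(G1)** If some $v(x)$ is an integer or $\infty$, reset $x$.
- **(G2)** If $v(x)-v(y)\in\mathbb N$ for two distinct clocks, reset $x$.
- **(G3)** Otherwise, the $|X|+1$ numbers $0$ and $v(x)$, for $x\in X$, have distinct fractional parts. Choose one whose fractional part differs from that of every finite value of $u$. If it is $0$, reset nothing. If it is $v(x)$, reset $x$.

The first two cases discard redundant values, in the spirit of the normal forms of [CLP22, DGS26]. The third needs an argument: it consults the target on one word $w$, although the target may reset differently on other words satisfying the same hypothesis.

**Proposition 5.** *If $h$ is safe and $r$ is the greedy reset, then $h(g,a,r)$ is safe.*

**Theorem 4.** *Consider the general setting, and let $L$ be recognized by a DTA with at most $|X|$ clocks. A hypothesis is realizable if and only if all its prefixes are safe. Consequently, every wrong hypothesis is invalid for a set of two observations of $L$. Deciding realizability is PSPACE-complete, even for three clocks.*

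## 6 Checking a given set of observations

So far we could choose the observations. A learner must also compute invalidity for those it already has. The observation graph of [HJM20] does this by branching on both resets at each event, so it can have exponential size. No polynomial-time method can replace it unless P = NP.

**Theorem 5.** *Fix $K\ge1$. Deciding whether a hypothesis is valid for a finite set of observations with rational delays is NP-complete. Hardness holds for the empty hypothesis, one letter, one clock and a single positive observation.*

By Lemma 2(b), it is therefore NP-complete to decide whether a sample agrees with *any* one-clock model. Classical hardness results for automaton identification [Gol78] rely on a bound on the number of states. Here there is no such bound, and the difficulty lies entirely in the resets.

## 7 Conclusion

Invalidity exposes every wrong reset. For RERAs, the evidence can be doubly exponentially large, because it matters which clock duplicates which phase. When clocks are interchangeable, two observations suffice. This suggests that an extension of [HJM20] to general DTAs should search for twins.

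Our results concern the existence and verification of refutations, and they are not bounds on the query complexity of learning. A learner may find a correct model without refuting every wrong guess, and it may need many queries to find a pair of twins. We leave open the size of refutations for RERAs with two letters.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** (a) For every integer $k$, we have $t_j-t_i\sim k$ if and only if $\pi(t_j)-\pi(t_i)\sim k$. So hypotheses and transitions are preserved. The valuation at position $j$ is composed with $s\mapsto\pi(t_j)-\pi(t_j-s)$, which is a distortion fixing $0$. To obtain a prescribed such distortion $\pi'$, take $\pi(t)=-\pi'(t_j-t)$.

(b) We use induction on the length. Let $v,v'$ be in the same region, and let $v+d$ and $v'+d'$ be in the same $K$-class $g$. The class fixes which clocks are finite, their integer parts, and which of them are integers. For two finite clocks $x,y$, a delay does not change $x-y$, so this difference compares with every integer in the same way in both valuations. Together with the integer parts, this fixes the order of the fractional parts. Hence $v+d$ and $v'+d'$ are in the same region, and a common reset preserves this. ∎

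**Proof of Lemma 2.** (a) Hypotheses with a refuted prefix are invalid, and they are closed under rules 1 and 2. For rule 3, suppose every $h(g,a,r)$ has a refuted prefix. Either one of these prefixes is a prefix of $h$, or all $h(g,a,r)$ are refuted, in which case $h$ is refuted.

(b) If a model agrees with $O$, the hypotheses it does not follow are closed under the three rules. So those it follows are valid.

Conversely, let $h$ be valid. For each unrefuted $f$ and each enabled $(g,a)$, choose $r$ such that $f(g,a,r)$ is unrefuted. Along $h$, choose the resets of $h$. Starting from the empty hypothesis, these choices define a finitely branching tree. Cut it at a depth exceeding $|h|$ and the lengths of the observed words, and make a node accepting if a positive word satisfies it. The result is a model following $h$. It agrees with $O$, because rule 1 applies to none of its nodes.

(c) If the twins have length $|h|$, rule 1 applies. Otherwise their next events have the same letter $a$ and the same class $g$, and the words are $h(g,a,r)$-twins for every $r$. We conclude by induction and rule 3. ∎

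### A.2 Proofs of Section 3

For a set $S$ of triples, let $\mathrm{Post}(S,g,a,r)$ be obtained as follows: let time pass until the valuation of $X$ lies in $g$, take the $a$-transition of $\mathcal A$, and reset $r$. Then $S(h(g,a,r))=\mathrm{Post}(S(h),g,a,r)$. By Lemma 1(a), $S(h)$ is a union of regions, and so is $\mathrm{Post}(R,g,a,r)$ for every region $R\subseteq S(h)$.

**Proof of Proposition 1.** (a) For any $S$, the summary of $\mathrm{Post}(S,g,a,r)$ is
$$\bigl\{\bigl((v+d)_{[r\leftarrow0]},\ (d,a)^{-1}\Lambda\bigr)\ \bigm|\ (v,\Lambda)\in\mathrm{Sum}(S),\ d\ge0,\ v+d\in g\bigr\}.\tag{1}$$
For $S=S(h)$, the pair $(g,a)$ is enabled exactly when this set is nonempty.

(b) There are words $w,w'\models h$ with the same final valuation of $X$, and a word $z$, such that exactly one of $wz$ and $w'z$ is in $L$. These two words are $h$-twins.

(c) Let $(\ell,u,v)\in S(h)$ and $(\ell',u',v')\in R$. By Lemma 1(b), $v=\pi\circ v'$ for a distortion fixing $0$. Then $(\ell',\pi\circ u',v)\in R$, and functionality gives $L(\ell',\pi\circ u')=L(\ell,u)$. Hence $\mathrm{Sum}(R)=\mathrm{Sum}(h)$. All triples of $R$ have the same location, so the empty word belongs to all or none of the languages in this summary. ∎

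**Proof of Theorem 1.** Call a summary *winning* if it is functional and Learner wins the summary game from it. We distinguish two cases.

*Some prefix $f$ of $h$ has a summary that is not winning.* Spoiler can then force a non-functional summary within $N$ rounds. Unfold this strategy from $f$ into a finite tree, branching over the allowed resets. Each leaf is refuted by two observations, by Proposition 1(b) and Lemma 2(c). With all these observations, rule 3 refutes $f$. So $h$ is invalid, and it is wrong by Lemma 2(b). In the RERA setting the tree is binary, so we have used at most $2^{N+1}$ observations.

*All prefixes of $h$ have winning summaries.* We build a model whose locations are the proper prefixes of $h$, the winning summaries and a sink. Along $h$, the transitions are those of $h$, and the last one leads to $\mathrm{Sum}(h)$. For every other enabled pair $(g,a)$ at a location, choose a reset leading to a winning summary, and go to that summary with guard $g$.

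By induction, if a word satisfies $f$ under the resets of this model, then it leads to $f$ or to $\mathrm{Sum}(f)$. Make a location accepting when the languages in its summary contain the empty word. By Proposition 1(c), the model recognizes $L$, and it follows $h$. The two cases prove items 1 and 2.

*Algorithm.* We play the game on regions. From $R$, after the choices $(g,a)$ and $r$, test whether $P=\mathrm{Post}(R,g,a,r)$ has a functional summary. If so, continue from any one region of $P$. By (1) and Proposition 1(c), this region represents the correct summary.

The test fails exactly when $P$ contains triples $(\ell,u,v)$ and $(\ell',u',v)$ with $L(\ell,u)\ne L(\ell',u')$. This depends only on the region of $(\ell,\ell',u,u',v)$, and the inequality is a reachability question in the region graph of $\mathcal A\times\mathcal A$. So each move can be computed in polynomial space.

We obtain a safety game with at most $N$ positions and exponentially many moves. We solve it, and then follow $h$ to check that all its prefixes are winning. ∎

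**Proof of Proposition 2.** We use auxiliary *rewinding automata*, with clocks $\{x_a\mid a\in\Sigma\}$ and maximal constant $M+1$. On an $a$-transition, each clock undergoes one of three updates:

- it is *reset*, which is allowed only for $x_a$;
- it is *dropped*, that is, set to $\infty$;
- it is *rewound* to its fractional part, which is allowed only if it is finite.

The class of the transition determines the integer subtracted by a rewind. The rewind is *strict* if this integer is positive.

These updates commute with distortions fixing $0$. Hence Lemma 1, Proposition 1(a,c) and the game on regions carry over, with updates in place of resets. We add one requirement for Learner: every clock that is strictly rewound infinitely often must be reset or dropped infinitely often. We claim that Learner wins from the initial position if and only if a RERA recognizes $L$.

Suppose that Learner wins. She then wins with finite memory [BL69]. As in Theorem 1, her strategy gives a finite rewinding automaton for $L$, say with $q$ reachable locations. Every reachable cycle that strictly rewinds $x$ also resets or drops $x$. So a path that neither resets nor drops $x$ has at most $q$ strict rewinds of $x$, which subtract at most $q(M+1)$ in total. A RERA can simulate this automaton. It stores in its location the dropped clocks and the amount subtracted from each other clock since its last reset, and shifts its guards by these amounts.

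Conversely, let a RERA $\mathcal B$ recognize $L$, with constants bounded by some $K\ge M$. We build a rewinding automaton $\mathcal B'$. Its location stores the location of $\mathcal B$ and the integer parts of the finite clocks of $\mathcal B$. Its own clocks keep their fractional parts, and it drops the clocks that are infinite in $\mathcal B$. On an event $(d,a)$, there are two cases.

- If no finite clock of $\mathcal B'$ passes $M+1$ during the delay, then $\mathcal B'$ knows the $K$-class of $\mathcal B$ and simulates its transition.
- Otherwise $d>M$, and $\mathcal B'$ simulates $\mathcal B$ on $(K+1,a)$ instead. It drops all clocks, except that it resets $x_a$ if $\mathcal B$ does.

Replacing a delay larger than $M$ by another such delay preserves membership in $L$. So $\mathcal B'$ recognizes $L$.

Let Learner play the updates of $\mathcal B'$. The play determines the location of $\mathcal B'$, so the valuation determines the residual language, and all summaries are functional. The amount subtracted from a clock since it was last reset or dropped never exceeds $K$. So the additional requirement holds, which proves the claim.

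The game is a Streett game of exponential size with $k=|\Sigma|$ pairs. Streett games with $V$ vertices, $E$ edges and $k$ pairs are solvable in time $O(EV^{k+1}k\,k!)$ [PP06], which is exponential here. ∎

### A.3 Proofs of Section 4

**Hardness of binary countdown games.** In the games of [JLS08], we have $F=Q$, and Learner chooses from an arbitrary nonempty set of successors of $(s,d)$. Deciding the winner of these games is EXPTIME-complete.

Take the least $k\ge1$ with $2^k\ge|Q|$. Replace each choice by a complete binary tree of depth $k$, whose steps all have weight $d$ and whose leaves list the successors, possibly with repetitions. Keep the new states outside $F$, and multiply $n$ by $k$. All totals at original states are multiplied by $k$, so the winner is unchanged.

**Lemma 3.** *Let a DTA recognize $L_G$, and let $w\in L_G$ have length $m$ and parameters $\theta,\tau$. After each event $i$ with $1\le i\le m-3$, both $0$ and $\theta$ are held by some clock. After event $m-3$, so is $\tau$.*

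*Proof.* Suppose that the phase $\varphi$ in question is not held after event $i$. Obtain $w'$ by adding a small $\varepsilon>0$ to the dates of phase $\varphi$ at positions greater than $i$. The dates remain nondecreasing.

Consider the value $t_j-t_k$ of a clock at an event $j>i$ in the run on $w$, where $k$ is the position of its last reset. If $t_j$ and $t_k$ have different phases, this value is not an integer, and a small shift affects no guard. If both have the same phase, other than $\varphi$, neither date moves. If both have phase $\varphi$, then $k>i$, since no clock held $\varphi$ after event $i$. In that case both dates move. Hence $w'$ takes the same transitions as $w$ and is accepted.

In every word of $L_G$ of length $m$, the numbers $t_{m-2}$, $t_{m-1}-t_1$ and $t_m-t_{m-3}$ are integers. For $\varphi=0,\theta,\tau$ respectively, $w'$ violates the first, second or third condition. This is a contradiction. ∎

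**Proof of Proposition 3.** Suppose that $\mathcal B$ is such a RERA. We build a word with $\theta=1/3$ and $\tau=2/3$ while running $\mathcal B$ on it.

In each round, choose $d$ by Spoiler's winning strategy. After the two events $c$, the clock $x_c$ holds $0$ or $\theta$. Announce bit $0$ in the first case and bit $1$ in the second. Spoiler wins the resulting play. In the epilogue, take $e=b$ if $x_c$ holds $0$, and $e=a$ otherwise. The word is in $L_G$, so Lemma 3 applies.

After the prologue, $x_a$ holds $0$ and $x_b$ holds $\theta$. Each round preserves this, for the following reasons.

- The first event of the round is an $a$ of phase $0$, and the events $c$ affect neither clock.
- If bit $0$ is announced, then $x_b$ is the only clock holding $\theta$. The announcement is a $b$ of phase $0$, so it cannot reset $x_b$.
- If bit $1$ is announced, then $x_a$ is the only clock holding $0$. The announcement is an $a$ of phase $\theta$, so it cannot reset $x_a$.

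When the epilogue starts, $x_e$ is thus the only clock holding its phase. Resetting $x_e$ loses that phase, and not resetting it leaves $\tau$ unheld. Both choices contradict Lemma 3. ∎

**Proof of Proposition 4.** The automaton $\mathcal B_\sigma$ is a finite tree, completed with a sink, that checks the description of $L_G$ event by event. Its resets are as follows.

- On the prologue, it follows $h_0$.
- While the announcements agree with $\sigma$, it resets neither $x_a$ nor $x_b$. In each such round, it resets $x_c$ on the first $c$ only if $\sigma$ prescribes $0$, and on the second $c$ only if $\sigma$ prescribes $1$; exactly one of these two resets is performed.
- On the first announcement that disagrees with $\sigma$, it resets the clock of the announcing letter. It then resets nothing until the epilogue.
- On the first event $e$ of the epilogue, it rejects if no disagreement has occurred, and resets $x_e$ otherwise. It makes no further reset.

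Consider the first disagreement. If $\sigma$ prescribed $0$, the phases held by $(x_a,x_b,x_c)$ change from $(0,\theta,0)$ to $(\theta,\theta,0)$. If $\sigma$ prescribed $1$, they change from $(0,\theta,\theta)$ to $(0,0,\theta)$. Thus $0$ and $\theta$ are both held from the first event onwards, even after $x_e$ is reset.

For each clock holding one of these phases, the location determines the date of its last reset in the form $k$ or $k+\theta$, with $k\in\mathbb N$. So the automaton can compare the current date with $k'$ or $k'+\theta$, for any $k'\le n+2$, using constants at most $K$. These comparisons check all events after the first, except the last one, which is checked by $x_e=1$. ∎

**Proof of Theorem 2.** Take $n=K-2$, $Q=F=\{s_0\}$, and the single move $\Delta(s_0,1)=(s_0,s_0)$. Then $\mathcal A_G$ has 14 locations, including the sink. Spoiler wins every play, so $h_0$ is wrong by Proposition 3.

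Each word of $L_G$ announces a sequence in $\{0,1\}^n$. If $O$ has fewer than $2^n$ positive words, some sequence is announced by none of them. Let $\sigma$ play this sequence. By Proposition 4, $\mathcal B_\sigma$ accepts all positive words of $O$ and no word outside $L_G$. So $h_0$ is valid by Lemma 2(b). ∎

**Proof of Theorem 3.** The upper bounds are Theorem 1 and Proposition 2.

If Spoiler wins $G$, then $h_0$ is wrong by Proposition 3. If Learner has a winning strategy $\sigma$, then every play won by Spoiler deviates from $\sigma$. So $\mathcal B_\sigma$ recognizes $L_G$, and $h_0$ is realizable. This proves hardness of problem 1.

For problems 2 and 3, let $L'_G$ be defined like $L_G$, with the prologue shortened to $b@\theta$. A DTA for it is obtained from $\mathcal A_G$ by replacing the prologue with the transition
$$\iota\xrightarrow{b,\ 0<x_c<1,\ \{x_c\}}s_0.$$
Lemma 3 holds for $L'_G$ with the same proof. It forces every RERA for $L'_G$ to reset $x_b$ on the prologue. If Spoiler wins, the proof of Proposition 3 then shows that no such RERA exists, whatever its constants. If Learner wins, the construction of Proposition 4, resetting $x_b$ on the shortened prologue, gives one with constants at most $n+2$. ∎

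### A.4 Proofs of Section 5

**Proof of Proposition 5.** Put $h'=h(g,a,r)$, $n=|h'|$ and $I=I(h)\cup\{n\}$. The set $I(h')$ is either $I$ or $I\setminus\{p\}$ for one position $p$. In the first case, $h'$-twins are $h$-twins and we are done. In the second, $h'$-twins are $h$-twins as soon as their differences $t_j-t_p$ are $K$-equivalent for all $j>n$.

*Cases (G1) and (G2).* By Lemma 1(b), the condition that selected $r$ holds, with the same integer, in all words satisfying $h'$. If $v(x)=\infty$, all the differences $t_j-t_p$ exceed $K$. Otherwise $t_j-t_p=(t_j-t_q)+k$, for a fixed $k\in\mathbb N$ and a fixed $q\in I(h')$. Here $q=n$ in (G1), and $q$ is the last reset of $y$ in (G2). Adding $k$ preserves $K$-equivalence, so $h'$-twins are $h$-twins.

*Case (G3).* Now $p=n$ if nothing is reset, and $p$ is the last reset of $x$ in $h$ otherwise. In $w$, the phase of $t_p$ differs from the phases at the positions in $I(h')$. It also differs from the phases held by the finite clocks of $\mathcal A$ after $w$.

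Let $w_1z_1$ and $w_2z_2$ be $h'$-twins with $|w_1|=|w_2|=n$. We first reduce to $w_1=w_2=w$. By Lemma 1, we may distort each word so that its valuation at event $n$, before the reset, equals $v$. This preserves membership in $L$ and the twin relation. Then $w_iz_i$ and $wz_i$ are both $h$-twins and $h'$-twins. They agree on $L$, since $h$ is safe. It remains to compare the $h'$-twins $wz_1$ and $wz_2$.

For $\lambda\in[0,1]$, let $z^\lambda=(1-\lambda)z_1+\lambda z_2$, taking the combination delay by delay. The $K$-equivalence classes of reals are convex, so all the words $wz^\lambda$ are $h'$-twins. We show that membership of $wz^\lambda$ in $L$ is locally constant in $\lambda$. It is then constant on $[0,1]$, which finishes the proof.

Fix $\lambda$, let $(t_j)$ be the dates of $wz^\lambda$, and put
$$J=\{j>n\mid t_j-t_p\in\{0,1,\dots,K\}\}.$$
Two dates indexed by $J$ differ by an integer at most $K$, so their difference is the same in all the twins. When we pass from $wz^\lambda$ to $wz^\mu$, these dates therefore all move by the same amount $\eta$. Put $\eta=0$ if $J$ is empty. In either case $\eta\to0$ as $\mu\to\lambda$.

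Obtain $w^*$ from $wz^\mu$ by adding $\eta$ to each date $t_i$, with $0\le i\le n$, that has the phase of $t_p$. For $\mu$ close enough to $\lambda$, the following hold.

1. *The first $n$ events of $w^*$ form a distortion of $w$.* Indeed, one whole phase has been moved slightly, without meeting another.

2. *The dates of $w^*$ are nondecreasing.* Only the step from $n$ to $n+1$ needs checking. The date $t_n$ moves only if $p=n$. In that case, either $n+1\in J$ and both dates move by $\eta$, or $t_{n+1}>t_n$.

3. *The words $w^*$ and $wz^\lambda$ are $h$-twins.* Differences ending at $n$ are covered by item 1. Now let $j>n$. Differences from a position in $I(h')$, or after $n$, to $j$ are those of the twin $wz^\mu$. The difference from $p$ to $j$ is unchanged if $j\in J$. If $j\notin J$, it lies in an open $K$-equivalence class, and so stays in that class.

4. *The words $w^*$ and $wz^\mu$ agree on $L$.* By item 1, after $n$ events $\mathcal A$ is in the same location on both words, with the same infinite clocks. Its finite clocks were last reset at dates that have not moved. The later events have equal dates in both words, so they take the same transitions.

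By item 3 and safety of $h$, the words $wz^\lambda$ and $w^*$ agree on $L$. By item 4, so do $wz^\lambda$ and $wz^\mu$. ∎

**Proof of Theorem 4.** For observations of $L$, the unsafe hypotheses are closed under rule 1, because two words satisfying $h$ are $h$-twins. They are closed under rule 3 by Proposition 5. So every refuted hypothesis is unsafe.

If $h$ is wrong, then by Theorem 1 and Lemma 2(a) some prefix of $h$ is refuted, and hence unsafe. Conversely, an unsafe prefix is refuted by two observations, by Lemma 2(c). These observations make $h$ invalid, so $h$ is wrong. This proves the first two claims.

*Membership in PSPACE.* Consider the game on regions from Theorem 1. At $R$, on the pair $(g,a)$, let Learner choose the first time-successor region of $R$ whose class over $X$ is $g$. This region determines a greedy reset. She plays it and continues from the resulting region.

We claim that $h$ is realizable if and only if no non-functional summary occurs along $h$, or under this strategy from any prefix of $h$. If $h$ is realizable, its prefixes are safe. The strategy preserves safety by Proposition 5, and safe hypotheses have functional summaries by Proposition 1(b). Conversely, the condition makes all prefixes of $h$ winning, so $h$ is realizable by the proof of Theorem 1.

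The condition is a non-reachability property of a graph whose vertices have polynomial size and whose edges are computable in polynomial space. It can therefore be decided in PSPACE.

*Hardness.* Emptiness of timed automata with three clocks is PSPACE-hard [CY92]. Such an automaton $\mathcal B$ can be made deterministic by giving each transition its own letter.

Let $\mathcal A$ first read a fresh letter $\#$ with guard $0<x<1$ and reset $x$. It then reads $\#$ with guard $x=1$, resets all clocks, and continues as $\mathcal B$. Let $X$ have three clocks, let $K$ be the maximal constant of $\mathcal A$, and let $h=(g,\#,\emptyset)$, where $g$ puts all clocks in $(0,1)$.

If $L(\mathcal B)$ is empty, then so is $L(\mathcal A)$, and $h$ is realizable. If $z\in L(\mathcal B)$, then $(\frac12,\#)(1,\#)z$ and $(\frac13,\#)(\frac76,\#)z$ are $h$-twins of which only the first is accepted. In that case $h$ is wrong. ∎

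### A.5 Proof of Section 6

**Proof of Theorem 5.** For membership in NP, guess a sequence of allowed resets for each observed word, and compute the hypothesis it satisfies. Check that no positive and negative word share a hypothesis. Check also that these hypotheses and the given one are compatible with determinism: after a common prefix, equal classes and letters must have equal resets. Such a guess exists exactly when some model agrees with the observations and follows the given hypothesis. We conclude by Lemma 2(b).

For hardness, take a CNF formula over variables $\xi_1,\dots,\xi_n$ in which no clause contains a variable and its negation. Put
$$\eta=\frac1{8(n+1)},\qquad p_i=2i+\frac i{n+1}.$$
The positive word $w$ has, for each $i$, a *block* of three events at dates $p_i$, $p_i+2\eta$ and $p_i+1+\eta$. For each clause $C$, there is a negative word $w_C$. It is obtained from $w$ by moving the third event of block $i$ to $p_i+1-\eta$ if $\xi_i\in C$, and to $p_i+1+3\eta$ if $\neg\xi_i\in C$.

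Consider a difference of dates between two distinct blocks, or between the origin and a block. In all these words it lies within $4\eta=\frac1{2(n+1)}$ of a fixed number whose distance to the integers is at least $\frac1{n+1}$. So its $K$-equivalence class is the same in all the words. Within block $i$, the differences that vary are the following.

| | first to third event | second to third event |
|---|---|---|
| $w$ | $1+\eta$ | $1-\eta$ |
| $w_C$ with $\xi_i\in C$ | $1-\eta$ | $1-3\eta$ |
| $w_C$ with $\neg\xi_i\in C$ | $1+3\eta$ | $1+\eta$ |

Hence, under a common sequence of resets, $w$ and $w_C$ satisfy different hypotheses exactly when one of the following holds for some $i$:

- $\xi_i\in C$, and the last reset before the third event of block $i$ is on the first event of that block;
- $\neg\xi_i\in C$, and this last reset is on the second event of that block.

Suppose that a model agrees with the observations. Its resets on $w$ must separate $w$ from every $w_C$, since otherwise $w_C$ would take the same transitions. Set $\xi_i$ to true exactly when the last reset before the third event of block $i$ is on its first event. This assignment satisfies every clause.

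Conversely, take a satisfying assignment. In block $i$, reset the clock on the first event if $\xi_i$ is true and on the second event otherwise, and make no other reset. The hypothesis that $w$ then satisfies, read as an automaton with a single accepting path, accepts $w$ and no $w_C$.

By Lemma 2(b), the empty hypothesis is valid if and only if the formula is satisfiable. ∎
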